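\documentclass[11pt]{amsart}
\usepackage[margin=1.0in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{ass}[thm]{Assumption}
\newtheorem{rem}[thm]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks[1]

\begin{document}

\title[Dividends under submodular default contagion]{Optimal Dividends for an Insurance Group with Submodular Default Contagion: Minimal Reflection and a Counterexample to Barrier Optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}


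\begin{abstract}
We study the total dividend problem for $N$ insurance subsidiaries whose default intensities depend on both the default state and the surplus levels. Jin, Liao, Yang and Yu asked whether the optimal strategy of each subsidiary remains of barrier type in such a model. We show that contagion alone can destroy this structure. The example consists of four identical Brownian subsidiaries whose surpluses enter the intensities only through ruin, with a small discount rate and sufficiently strong contagion. No barrier rule is optimal from all initial states, even if each barrier depends on the full state of the other subsidiaries. It can be optimal to start a \emph{dividend run}, in which two subsidiaries pay out almost all their surplus at the same instant, before any ruin or default. We also identify the strategy that replaces the barrier rule. Suppose that the intensities are lower semicontinuous, nonincreasing and submodular, which allows additive contagion of any strength. Then, for every $N$ and for Brownian and compound Poisson risks, the value function is supermodular, and it is optimal to retain as much surplus as possible subject to staying in a set that is closed under componentwise maxima.
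\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

The dividend problem of \cite{Finetti} asks how an insurer should weigh payments to its shareholders against the risk of ruin. For a single company the shape of the answer is well understood. In the Brownian model it is optimal to pay out whatever exceeds a barrier \cite{AT}. In the Cram\'er--Lundberg model the barrier may have to be replaced by a system of bands \cite{Gerber,AM05}.

This paper is concerned with a group of subsidiaries linked by default contagion. The model was introduced by Jin, Liao, Yang and Yu \cite{JLYY}, who proved that each subsidiary should use a barrier determined by the current default state. For two subsidiaries they also showed that a default lowers the barrier of the survivor. Reinsurance is added in \cite{QJL}. In these works the default process is exogenous. No dividend payment changes the probability of any default, and the value function in \cite{JLYY} is a sum of functions of one surplus each.

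The situation changes once a well capitalized subsidiary is less likely to default. Its capital then protects the rest of the group, and one faces a singular control problem in dimension $N$, with $N$ controls and no concavity. Section 6 of \cite{JLYY} proposes intensities of the form $\lambda_i(\mathbf Z(t),X_i(t))$, along with jumps and partial losses, and poses the open problem of whether the optimal dividend of each subsidiary is then of barrier type.

Several lines of work are related to this question. Surplus-dependent intensities for a single company are treated in \cite{AGS,MR,BER}. In particular, \cite{BER} shows that an intensity which drops at a positive surplus level can produce two payout bands, so the shape of a company's own intensity can already be an obstacle. This leaves open what the interaction between companies does. Multidimensional dividend problems without default contagion are studied in \cite{AAM,AMP,AM18} through viscosity solutions and numerical schemes, with optimal strategies identified in special cases. For convex singular control problems, optimal controls are characterized as reflections in \cite{Kruk,DF23}. The complementarity of dividend decisions between interconnected banks is pointed out in \cite{ALS}.

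We obtain two results. The first, Theorem \ref{main1}, solves the group problem for every $N$ when the intensities are lower semicontinuous, nonincreasing and submodular. This class contains additive contagion in the style of \cite{JY}, with no restriction on its strength or on the sensitivity to the surplus. The surpluses may have correlated Brownian parts and common compound Poisson losses. We show that capital in one subsidiary is a complement to capital in every other. As a consequence, the set $K$ of states in which every lump-sum payment is strictly harmful is closed under componentwise maxima. There is a greatest controlled process that stays in $K$, and this process is optimal. The amount that any subsidiary retains can only fall when another subsidiary loses capital or defaults.

The second result, Theorem \ref{main2}, answers the question of \cite{JLYY} in the negative, in a model where the intensity of an operating subsidiary does not depend on any surplus level. We take four identical subsidiaries with independent Brownian surpluses. A ruined subsidiary soon defaults, and defaults are contagious. Without the contagion a constant barrier is optimal. With strong contagion and a small discount rate no barrier rule is optimal, and the optimal strategy can produce a dividend run. When two members of the group are close to ruin, each of the other two finds it worth holding capital only if the other one does. A small fluctuation can then make both of them pay out at once.

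Our arguments do not use the Hamilton--Jacobi--Bellman equation or any regularity of the free boundary. We first show that submodular intensities propagate supermodularity. This is in the spirit of the theorem of \cite{MosselRoch} on influence in networks, and we combine it with the lattice programming of Topkis \cite{Topkis78,Topkis98}; see \cite{DF20} for lattice methods in singular control games with convex costs. Next, we construct reflected processes by projecting at the points of a time grid, as in Moreau's catching-up algorithm \cite{Moreau}. Here the projection is taken with respect to the order, so the schemes converge monotonically. The verification rests on the fact that postponing a dividend by a time $h$ costs only a fraction $O(h)$ of it. For the counterexample we prove that immediate payment is necessary by means of a logarithmic test function, an argument akin to the nondegeneracy lemma for the obstacle problem \cite{Caffarelli}.

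Section \ref{sec:form} sets up the model and states the two theorems. Section \ref{sec:value} studies the value function, and Section \ref{sec:verf} proves Theorem \ref{main1}. Section \ref{sec:four} treats the group of four subsidiaries, and Section \ref{sec:concl} concludes. Some elementary facts on controlled paths are collected in Appendix \ref{appx}.

\section{Model Formulation}\label{sec:form}

We work on a filtered probability space $(\Omega,\cF,\mathbb F,\Pp)$ satisfying the usual conditions. It is convenient to record the surplus and the default indicator of a subsidiary in a single number. The state space is
\[
\cX:=E^N,\qquad E:=\{-2,-1\}\cup[0,\infty).
\]
Subsidiary $i$ is \emph{active} with surplus $x_i$ if $x_i\ge0$, it is \emph{ruined} if $x_i=-1$, and it has \emph{defaulted} if $x_i=-2$. The default indicator of \cite{JLYY} is thus $z_i=\one_{\{x_i=-2\}}$. We write $x_{-i}$ for the coordinates other than $i$, and $x^{(i)}$ for $x$ with $x_i$ replaced by $-2$. Given weights $\alpha_i>0$, let
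\[
\ell(x):=\sum_{i=1}^N\alpha_ix_i^+ .
\]
Inequalities, $\vee$, $\wedge$, positive parts and semicontinuity are understood componentwise. A function $F$ on $\cX$ is \emph{supermodular} if $F(x\vee y)+F(x\wedge y)\ge F(x)+F(y)$ for all $x,y$, and \emph{submodular} if $-F$ is supermodular. The function $\ell$ is both. A nondecreasing map is upper semicontinuous (usc) if and only if it is continuous along decreasing sequences.

\begin{ass}\label{ass}
For some $\bar\lambda\in(0,\infty)$, each default intensity $\lambda_i:\cX\to[0,\bar\lambda]$ is lower semicontinuous, nonincreasing and submodular.
\end{ass}

The basic example is
\begin{equation}\label{additive}
\lambda_i(x)=\kappa_i(x_i)+\sum_{j\ne i}c_{ij}\one_{\{x_j=-2\}},
\end{equation}
with arbitrary $c_{ij}\ge0$ and arbitrary nonincreasing right-continuous $\kappa_i:E\to[0,\infty)$. More generally, one may take any nonnegative, continuous, nondecreasing and concave function of a sum $\sum_j\kappa_{ij}(x_j)$ of such functions. This allows distress to be contagious before any default.

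Between jumps, the surplus of an active subsidiary moves with
\[
L_i(t):=a_it+b_iW_i(t),\qquad a_i>0,\quad b_i\ge0,
\]
where $W$ is an $\mathbb F$-Brownian motion with an arbitrary correlation matrix $\Sigma$. Jumps are driven by an independent $\mathbb F$-Poisson point process of \emph{events} $(T_k,\theta_k)_{k\ge1}$, with intensity $dt\,\nu(d\theta)$ and finite total rate $\Lambda$. An event with mark $\theta$ moves the state from $x$ to $\phi_\theta(x)$, where $\phi$ is jointly measurable. There are two kinds of marks.
\begin{itemize}
\item \emph{Default marks} are pairs $\theta=(i,v)$ with $0<v<\bar\lambda$, and $\nu$ is Lebesgue measure in $v$ for each $i$. We set $\phi_\theta(x)=x^{(i)}$ if $v<\lambda_i(x)$, and $\phi_\theta(x)=x$ otherwise. Subsidiary $i$ therefore defaults at rate $\lambda_i(x)$.
\item \emph{Loss marks} act by $\phi_\theta(x)=(\phi_{\theta,1}(x_1),\dots,\phi_{\theta,N}(x_N))$, where each $\phi_{\theta,i}:E\to E$ is nondecreasing and right-continuous with $\phi_{\theta,i}(v)\le v$. They cover claim vectors with any joint law, where a claim exceeding the surplus causes ruin. They also cover proportional losses of surplus.
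\end{itemize}
In both cases $\phi_\theta$ is nondecreasing and usc, and $\phi_\theta(x)\le x$.

We describe a strategy by the path that it produces. A path $X:[s,\infty)\to\cX$ is \emph{feasible} from $(s,x)$ if $X(s)\le x$ and the following hold.
\begin{itemize}
\item[(F1)] If $s\le t<t'$ and there is no event in $(t,t']$, then $X_i(t')\wedge0\le X_i(t)\wedge0$ for all $i$, and $X_i(t')-X_i(t)\le L_i(t')-L_i(t)$ whenever $X_i(t')\ge0$.
\item[(F2)] $X(T_k)\le\phi_{\theta_k}(X(T_k-))$ for all $T_k>s$.
\end{itemize}
By (F1), one-sided limits exist and $X(t+)\le X(t)$. The greatest feasible path is the dividend-free flow $\Psi_{s,t}(x)$. Along it, $\phi_{\theta_k}$ is applied at each event, and between events an active coordinate follows $L_i$ for as long as it stays nonnegative and then takes the value $-1$. The maps $\Psi_{s,t}$ are nondecreasing and usc, they satisfy $\Psi_{t,t'}\circ\Psi_{s,t}=\Psi_{s,t'}$, and every feasible path obeys $X(t')\le\Psi_{t,t'}(X(t))$.

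Let $\zeta$ be an $\cF_s$-measurable state with $\E\ell(\zeta)<\infty$. A process is \emph{admissible} from $(s,\zeta)$ if it is adapted, right-continuous and feasible from $(s,\zeta)$. With $\tau_i:=\inf\{t\ge s:X_i(t)<0\}$, its cumulative dividends $D$ are defined by
\begin{equation}\label{surplus}
X_i^+(t)=\zeta_i^++L_i(t\wedge\tau_i)-L_i(s)-\sum_{s<T_k\le t}\Big(X_i^+(T_k-)-\phi_{\theta_k}(X(T_k-))_i^+\Big)-D_i(t).
\end{equation}
By (F1) and (F2), $D_i$ is nonnegative, nondecreasing and right-continuous, and it is constant after $\tau_i$. Surplus held at the moment of a forced default is lost. Every dividend strategy in the usual sense yields an admissible process. The definition also permits the voluntary closure or default of a subsidiary, but our optimal strategy makes no use of this extra freedom; see Remark \ref{noclosure}.

The performance of an admissible process and the value function are
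\[
J_s(X):=\E\sum_{i=1}^N\alpha_i\int_{[s,\infty)}e^{-r(t-s)}dD_i(t),\qquad f(x):=\sup\{J_0(X):X\text{ admissible from }(0,x)\},
\]
where $r>0$ and $D(s-)=0$. In Appendix \ref{appx} we derive the representation
\begin{equation}\label{franchise}
J_s(X)=\E\ell(\zeta)+I_s(X),\qquad I_s(X):=\E\int_s^\infty e^{-r(t-s)}g(X(t))\,dt,
\end{equation}
in which
\[
g(x):=\sum_{i=1}^N\alpha_ia_i\one_{\{x_i\ge0\}}-r\ell(x)-\int\big(\ell(x)-\ell(\phi_\theta(x))\big)\nu(d\theta).
\]
Put $A:=\sum_i\alpha_ia_i$ and $c:=r+\Lambda$. Then $g$ is usc, $g\le A$, and $g+c\ell$ is nondecreasing. The value in excess of immediate liquidation is
\[
U:=f-\ell,\qquad 0\le U\le A/r .
\]
We define the \emph{retention set}
\begin{equation}\label{defK}
K:=\big\{x\in\cX:\ U(y)<U(x)\text{ for all }y\le x\text{ with }\ell(y)<\ell(x)\big\}.
\end{equation}
It consists of the states in which every lump-sum payment strictly reduces the total value.

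\begin{thm}\label{main1}
Let Assumption \ref{ass} hold.
\begin{itemize}
\item[(i)] The value function $f$ is continuous and supermodular. The set $K$ contains the supremum of each of its nonempty bounded subsets. The map
\[
\Pi(x):=\max\{y\in K:y\le x\}
\]
is well defined and nondecreasing, and $f(x)=\ell(x)-\ell(\Pi(x))+f(\Pi(x))$.
\item[(ii)] Among the processes admissible from $(0,x)$ that satisfy $\Pp(X(t)\in K)=1$ for all $t\ge0$, there is a greatest one, $X^*$. It is optimal, its initial payment is $x^+-\Pi(x)^+$, and it is pathwise nondecreasing in $x$.
\item[(iii)] Suppose in addition that all $b_i>0$ and that $\Sigma$ is nonsingular. Let $X^n$ be the process that applies $\Pi$ at the times $k2^{-n}$, $k\ge0$, and pays nothing in between. Then $X^n$ decreases in $n$, and $X^*$ is the right-continuous version of its limit.
\end{itemize}
\end{thm}

We call $X^*$ the \emph{minimal reflection} in $K$. In the model of \cite{JLYY}, $\Pi$ truncates each active surplus at its barrier, and part (iii) gives the familiar running-supremum formula. The inequality $\Pi(x^{(j)})\le\Pi(x)$ is the counterpart, for $N$ coupled subsidiaries, of the comparison of barriers proved there for $N=2$.

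A \emph{barrier rule} is given by arbitrary functions $m_i(x_{-i})$. We require only that subsidiary $i$ makes an immediate payment when $x_i>m_i(x_{-i})$, and that no immediate payment is made when $x_i<m_i(x_{-i})$ for all $i$.

\begin{thm}\label{main2}
Let $N=4$, $\alpha_i=b_i=1$, $a_i=\frac12$ and $\Sigma=\mathrm{Id}$, with no loss marks and with
\begin{equation}\label{example}
\lambda_i(x)=\gamma\one_{\{x_i<0\}}+\gamma\sum_{j\ne i}\one_{\{x_j=-2\}} .
\end{equation}
For every sufficiently small $r>0$ there is $\gamma_0(r)$ such that the following hold for all $\gamma\ge\gamma_0(r)$.
\begin{itemize}
\item[(i)] There is a state $x\in(0,\infty)^4$ from which every optimal strategy has $D_1(0)>0$ and $D_2(0)>0$. Yet for each $i$ there is $p_i>x_i$ such that every optimal strategy from $(p_i,x_{-i})$ has $D_i(0)=0$. Hence no barrier rule is optimal from all initial states.
\item[(ii)] From a suitable initial state, $X^*$ has the following property with positive probability. At some time $T>0$, at which all four subsidiaries are still active, subsidiaries $1$ and $2$ each pay out at least $96\%$ of their surplus.
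\end{itemize}
\end{thm}

The intensities \eqref{example} are of the form \eqref{additive}, so Theorem \ref{main1} applies to them. They are also of the form $\lambda_i(\mathbf z,x_i)$ proposed in \cite{JLYY}. If the sum in \eqref{example} is deleted, the problem splits into four copies of the classical one in \cite{AT}. The proofs of the two theorems are given in Sections \ref{sec:verf} and \ref{sec:four}.

\section{Analysis of the Value Function}\label{sec:value}

Assumption \ref{ass} is in force from now on. We first study the problem in which dividends are paid periodically, and then let the period tend to zero.

\subsection{\textit{Auxiliary Results on Supermodularity}}

The first lemma is a version of standard results of \cite{Topkis78}.

\begin{lem}\label{topkis}
Let $F:\cX\to\mathbb R$ be usc and supermodular, and let
\[
K_F:=\{y\in\cX:F(y')\le F(y)\text{ for all }y'\le y\}.
\]
Then $F$ has a greatest maximizer $\pi_F(x)$ on $\{y\le x\}$, and $\pi_F(x)$ is the greatest element of $K_F$ below $x$. The maps $\pi_F$ and $\bar F:=F\circ\pi_F$ are nondecreasing and usc, and $\bar F$ is supermodular.
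\end{lem}

\begin{proof}
The maximizers form a nonempty compact set that is closed under $\vee$, so there is a greatest one, $p$. Clearly $p\in K_F$. If $k\in K_F$ and $k\le x$, then $F(p\vee k)\ge F(p)+F(k)-F(p\wedge k)\ge F(p)$, and hence $k\le p$. It follows that $\pi_F$ is nondecreasing.

If $x^n\downarrow x$, then $\pi_F(x^n)$ decreases to some $y$ with $\pi_F(x)\le y\le x$, and $F(y)\ge\lim_n\bar F(x^n)\ge\bar F(x)$. Thus $y=\pi_F(x)$ and $\bar F(x^n)\to\bar F(x)$. Finally,
\[
\bar F(x\vee y)+\bar F(x\wedge y)\ge F(\pi_F(x)\vee\pi_F(y))+F(\pi_F(x)\wedge\pi_F(y))\ge\bar F(x)+\bar F(y).\qedhere
\]
\end{proof}

Let $\cC$ be the set of nonnegative, nondecreasing, usc and supermodular functions $F$ such that $F-\ell$ is bounded above. Let $P_tF(x):=\E F(\Psi_{0,t}(x))$. The next lemma is the only place where the submodularity of the intensities is used.

\begin{lem}\label{propagate}
$P_t$ maps $\cC$ into itself.
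\end{lem}

\begin{proof}
Monotonicity and semicontinuity are inherited from $\Psi$, and $P_t\ell\le\ell+At$. For supermodularity we condition on the event times. This writes $P_t$ as a mixture of compositions of two kinds of operators, namely the expectation over an interval without events and the average over one mark. A map that acts on each coordinate separately by a nondecreasing function commutes with $\vee$ and $\wedge$, so composition with it preserves supermodularity. This settles the intervals without events and the loss marks.

It remains to treat the default marks of a subsidiary $i$. Write $\lambda=\lambda_i$ and $G(x):=F(x)-F(x^{(i)})$, so that
\[
\int_0^{\bar\lambda}F(\phi_{(i,v)}(x))\,dv=\bar\lambda F(x)-\lambda(x)G(x).
\]
Since $F$ is nondecreasing and supermodular, $G$ is nonnegative and nondecreasing. Fix $x,y$ with $\lambda(x)\le\lambda(y)$, and for any function $H$ put $\delta H:=H(x\vee y)+H(x\wedge y)-H(x)-H(y)$. Then
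\begin{align*}
\delta(\lambda G)-\lambda(y)\delta G
&=\big(\lambda(x\vee y)-\lambda(y)\big)G(x\vee y)+\big(\lambda(x\wedge y)-\lambda(y)\big)G(x\wedge y)+\big(\lambda(y)-\lambda(x)\big)G(x)\\
&\le G(x\vee y)\,\delta\lambda\le0,
\end{align*}
because the second and third coefficients are nonnegative. Moreover $\delta G\le\delta F$, as $x\mapsto F(x^{(i)})$ is supermodular. Hence $\delta(\bar\lambda F-\lambda G)\ge(\bar\lambda-\lambda(y))\delta F\ge0$.
\end{proof}

\subsection{\textit{Periodic Dividends}}

We first bound the cost of postponing dividends.

\begin{lem}\label{delay}
If $X$ is admissible from $(s,\zeta)$, then for all $h>0$,
\[
\E[\alpha\cdot D(s+h)]\le e^{\Lambda h}\,\E\big[\ell(\Psi_{s,s+h}(\zeta))-\ell(X(s+h))\big].
\]
\end{lem}

\begin{proof}
Let $Y(t):=\Psi_{s,t}(\zeta)\ge X(t)$. Put $w(t):=\E[\ell(Y(t))-\ell(X(t))]$ and $d(t):=\E[\alpha\cdot D(t)]$. The right-continuous version of $Y$ has the same positive part as $Y$ and pays no dividends. By \eqref{balance},
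\[
w(t)-d(t)=\int_s^t\E\big[(g+r\ell)(Y(v))-(g+r\ell)(X(v))\big]dv .
\]
The integrand is at least $-\Lambda w(v)$, since $g+c\ell$ is nondecreasing. As $d$ is nondecreasing, it follows that $e^{\Lambda(t-s)}w(t)-d(t)$ is nondecreasing. It vanishes at $t=s$.
\end{proof}

For $\eta\ge0$ define
\[
R_\eta F(x):=\max_{y\le x}\big\{F(y)+(1+\eta)(\ell(x)-\ell(y))\big\}.
\]
By Lemmas \ref{topkis} and \ref{propagate}, the operator $F\mapsto R_0(e^{-rh}P_hF)$ maps $\{F\in\cC:F\ge\ell\}$ into itself. This set is complete for the uniform distance and the operator is a contraction. Let $f_h$ be its fixed point:
\begin{equation}\label{bellman}
f_h=R_0(e^{-rh}P_hf_h).
\end{equation}

Let $\pi:\cX\to\cX$ be a Borel map with $\pi(x)\le x$, and put $t_k:=s+kh$. The \emph{periodic process} with rule $\pi$ from $(s,\zeta)$ is defined by
\begin{equation}\label{periodic}
\hat X_0=\zeta,\qquad X(t_k)=\pi(\hat X_k),\qquad \hat X_{k+1}=\Psi_{t_k,t_{k+1}}(X(t_k)),
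\end{equation}
and $X(t)=\Psi_{t_k,t}(X(t_k))$ for $t_k\le t<t_{k+1}$. It is feasible. Its right-continuous version is admissible and has the same positive part, and its performance is
\begin{equation}\label{periodicJ}
\sum_{k\ge0}e^{-rkh}\,\E\big[\ell(\hat X_k)-\ell(X(t_k))\big].
\end{equation}

\begin{prop}\label{valueprop}
For all $h>0$ we have $f_h\le f\le e^{ch}f_h$. Moreover $f\in\cC$, the function $U$ is nondecreasing, and
\begin{align}
I_s(X)&\le\E\,U(X(s))&&\text{for every admissible $X$ on $[s,\infty)$},\label{dp1}\\
e^{-rh}P_hf&\le f\le e^{-rh}P_hR_\eta f&&\text{whenever }e^{ch}\le1+\eta.\label{dp2}
\end{align}
\end{prop}

\begin{proof}
Take the periodic process with rule $\pi_F$, where $F=e^{-rh}P_hf_h-\ell$. Iterating \eqref{bellman} and using the linear growth of $f_h$, we see that its performance from $(0,x)$ is $f_h(x)$. Hence $f_h\le f$.

Now let $X$ be any process admissible from $(s,\zeta)$. Put $\hat X_0=\zeta$ and $\hat X_{k+1}=\Psi_{t_k,t_{k+1}}(X(t_k))$. Since $X(t_k)\le\hat X_k$, equation \eqref{bellman} gives
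\[
\E f_h(\hat X_k)\ge\E\big[\ell(\hat X_k)-\ell(X(t_k))\big]+e^{-rh}\E f_h(\hat X_{k+1}).
\]
So $\E f_h(\zeta)$ is at least the sum \eqref{periodicJ}. The term $k=0$ is the initial payment. For $k\ge1$, Lemma \ref{delay} applied from $(t_{k-1},X(t_{k-1}))$ shows that the $k$-th term is at least $e^{-ch}$ times the expected discounted dividends paid in $(t_{k-1},t_k]$. Therefore
\begin{equation}\label{upper}
J_s(X)\le e^{ch}\E f_h(\zeta).
\end{equation}
In particular $f\le e^{ch}f_h$, so $f_h\to f$ locally uniformly as $h\downarrow0$. Thus $f\in\cC$, and $U$ is nondecreasing because each $f_h-\ell$ is. Letting $h\downarrow0$ in \eqref{upper} with $\zeta=X(s)$ gives \eqref{dp1}.

By \eqref{bellman}, $f_{h/n}\ge e^{-rh}P_hf_{h/n}$, and letting $n\to\infty$ proves the first inequality in \eqref{dp2}. For $X$ admissible from $(0,x)$, Lemma \ref{delay} and \eqref{dp1} yield
\[
J_0(X)\le\E[\alpha\cdot D(h)]+e^{-rh}\E f(X(h))\le e^{-rh}\E\Big[f(X(h))+e^{ch}\big(\ell(\Psi_{0,h}(x))-\ell(X(h))\big)\Big],
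\]
which proves the second.
\end{proof}

\begin{lem}\label{cont}
The value function $f$ is continuous.
\end{lem}

\begin{proof}
Fix $x$ and $i$ with $x_i>0$, and let $\mathbf e_i$ be the $i$-th unit vector. For $v\ge0$, let $x^v$ be obtained by adding $v$ to all active coordinates other than $i$. Put $p(v):=f(x^v)$ and $p_-(v):=\lim_{\eps\downarrow0}f(x^v-\eps\mathbf e_i)$. By supermodularity, $p(v)-p_-(v)\ge p(0)-p_-(0)=:\delta$.

Let $0<v<w$ and $0<\eps<\beta<\min\{w-v,x_i/2\}$. Suppose that there is no event in $[0,t]$ and that all $|L_j|$ stay below $\beta$ there. Then $\Psi_{0,t}(x^w-\eps\mathbf e_i)$ is at least $x^v-2\beta\mathbf e_i$, and it is at least $x^v$ if also $L_i(t)\ge\eps$. Note that $\Pp(L_i(t)>0)\ge\frac12$. We apply $f\ge e^{-rt}P_tf$ at $x^w-\eps\mathbf e_i$ and let $\eps$, $t$ and $\beta$ tend to zero in this order. The result is
\[
p_-(w)\ge p_-(v)+\tfrac12\big(p(v)-p_-(v)\big)\ge p_-(v)+\tfrac12\delta .
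\]
This holds for all $0<v<w$ and $p_-$ is finite, so $\delta=0$.

By supermodularity again, with sums over the indices $i$ such that $x_i>0$,
\[
0\le f(x)-f\Big(x-\eps\sum_i\mathbf e_i\Big)\le\sum_i\big(f(x)-f(x-\eps\mathbf e_i)\big)\longrightarrow0\quad\text{as }\eps\downarrow0 .
\]
Hence the nondecreasing function $f$ is lower semicontinuous. It is usc by Proposition \ref{valueprop}.
\end{proof}

\section{Proof of the Verification Theorem}\label{sec:verf}

The set $K$ need not be closed, so we approximate it from inside. For $\eta>0$, let $K_\eta:=K_F$ and $\Pi_\eta:=\pi_F$ with $F=U-\eta\ell$, as in Lemma \ref{topkis}. Then $K_\eta\subset K$, and both $K_\eta$ and $\Pi_\eta$ increase as $\eta$ decreases. The maximum defining $R_\eta f(x)$ is attained at $\Pi_\eta(x)$. The set $K_\eta$ is closed: if $x^n\to x$ with $x^n\in K_\eta$ and $y\le x$, we may pass to the limit in $F(y\wedge x^n)\le F(x^n)$ by Lemma \ref{cont}.

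\begin{lem}\label{lemK}
The set $K$ contains the supremum of each of its nonempty bounded subsets. The map $\Pi$ is well defined and nondecreasing, and $U\circ\Pi=U$. Moreover $\Pi_\eta\uparrow\Pi$ as $\eta\downarrow0$, so $\Pi$ is Borel, and $\Pi(x)\ge x\wedge0$.
\end{lem}

\begin{proof}
Let $x$ be the supremum of such a subset, and let $y\le x$ with $\ell(y)<\ell(x)$. Then $y_i^+<k_i^+$ for some $i$ and some $k$ in the subset, so $\ell(y\wedge k)<\ell(k)$. Therefore
\[
U(x)-U(y)\ge U(y\vee k)-U(y)\ge U(k)-U(y\wedge k)>0,
\]
and $x\in K$.

For any $x$, the state $x\wedge0$ belongs to every $K_\eta$. So $\Pi(x)$ exists, it is nondecreasing in $x$, and $x\wedge0\le p\le\Pi(x)$, where $p:=\sup_\eta\Pi_\eta(x)$. From $U(p)\ge U(\Pi_\eta(x))\ge U(x)-\eta\ell(x)$ we obtain $U(p)=U(\Pi(x))=U(x)$. Since $\Pi(x)\in K$, this forces $\ell(p)=\ell(\Pi(x))$, and hence $p=\Pi(x)$.
\end{proof}

\begin{prop}\label{exist}
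From every $(s,\zeta)$ there is an admissible process $X$ with values in $K$ such that $I_s(X)=\E\,U(\zeta)$.
\end{prop}

\begin{proof}
Let $X^{\eta,n}$ be the periodic process \eqref{periodic} with rule $\Pi_\eta$ and period $h=2^{-n}$. If $e^{ch}\le1+\eta$, then \eqref{dp2} gives
\begin{align*}
\E R_\eta f(\hat X_k)&=(1+\eta)\E\big[\ell(\hat X_k)-\ell(X^{\eta,n}(t_k))\big]+\E f(X^{\eta,n}(t_k))\\
&\le(1+\eta)\E\big[\ell(\hat X_k)-\ell(X^{\eta,n}(t_k))\big]+e^{-rh}\E R_\eta f(\hat X_{k+1}).
\end{align*}
Iterating, and using $f\le R_\eta f$, \eqref{periodicJ} and \eqref{franchise}, we get
\begin{equation}\label{nearopt}
\E f(\zeta)\le(1+\eta)\big(\E\ell(\zeta)+I_s(X^{\eta,n})\big).
\end{equation}

The state $X^{\eta,n}(t)$ is obtained from $\zeta$ by a composition of nondecreasing maps. Halving the period inserts further copies of $\Pi_\eta$, which lies below the identity. Hence $X^{\eta,n}$ decreases in $n$. Similarly, it increases as $\eta$ decreases.

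Let $X^\eta$ be the right-continuous version of $\lim_nX^{\eta,n}$. It is admissible by Lemma \ref{paths}. The limit lies in the closed set $K_\eta$ at a dense set of times, so $X^\eta$ takes its values in $K_\eta$. Since $g$ is usc and bounded above, Fatou's lemma shows that \eqref{nearopt} holds for $X^\eta$.

Finally let $X:=\sup_mX^{1/m}=\lim_mX^{1/m}$. This process is admissible by Lemma \ref{paths} and takes its values in $K$ by Lemma \ref{lemK}. Another application of Fatou's lemma gives $I_s(X)\ge\E\,U(\zeta)$. The reverse inequality follows from \eqref{dp1}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main1}]
Part (i) is contained in Proposition \ref{valueprop} and Lemmas \ref{cont} and \ref{lemK}.

\emph{Existence of $X^*$.} Let $\mathcal A_K$ be the class of processes in part (ii). It is nonempty by Proposition \ref{exist}, and it is closed under countable suprema by Lemmas \ref{lemK} and \ref{paths}. Take a maximizing sequence in $\mathcal A_K$ for the bounded functional $\E\int_0^\infty e^{-t}\sum_iX_i(t)\,dt$, and let $X^*$ be its supremum. For any $X\in\mathcal A_K$, the functional has the same value at $X\vee X^*$ as at $X^*$. By right-continuity, $X\le X^*$ at all times, almost surely. The class $\mathcal A_K$ grows with $x$, so $X^*$ is nondecreasing in $x$.

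\emph{Optimality of $X^*$.} Define
\[
G(s):=\E\Big[\int_0^se^{-rt}g(X^*(t))\,dt+e^{-rs}U(X^*(s))\Big].
\]
As $X^*$ dominates the process that Proposition \ref{exist} provides from $(0,x)$, inequality \eqref{dp1} gives $G(0)\ge U(x)$. Since $X^*(0)\le\Pi(x)\in K$, this also shows that $X^*(0)^+=\Pi(x)^+$.

Fix $s\ge0$, and let $X$ be the process of Proposition \ref{exist} from $(s,X^*(s))$. The process equal to $X^*$ before $s$ and to $X$ from $s$ on belongs to $\mathcal A_K$. Hence $X\le X^*$ on $[s,\infty)$. By \eqref{dp1}, we have $\E\,U(X^*(s))=I_s(X)\le\E\,U(X(s))$. Since $X^*(s)\in K$, it follows that
\begin{equation}\label{nojump}
\ell(X(s))=\ell(X^*(s))\quad\text{a.s.}
\end{equation}
Using \eqref{dp1} at time $s+h$ and the monotonicity of $U$, we also get
\[
e^{-rs}\E\,U(X^*(s))\le\E\Big[\int_s^{s+h}e^{-rt}g(X(t))\,dt+e^{-r(s+h)}U(X^*(s+h))\Big].
\]
Because $g+c\ell$ is nondecreasing, this implies
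\[
G(s)-G(s+h)\le c\,\E\int_s^{s+h}\big(\ell(X^*(t))-\ell(X(t))\big)dt .
\]
For $s+h\le T$ the right-hand side is at most $C_Th$, where $C_T:=c\sup_{t\le T}\E\ell(X^*(t))$. For fixed $s$ it is $o(h)$, by \eqref{nojump}, right-continuity and dominated convergence. Thus $G(s)+C_Ts$ is nondecreasing on $[0,T]$, and its derivative is at least $C_T$ almost everywhere. The increment of a nondecreasing function dominates the integral of its derivative, so $G(T)\ge G(0)\ge U(x)$. Letting $T\to\infty$ gives $I_0(X^*)\ge U(x)$, which proves (ii).

\emph{Proof of (iii).} As in Proposition \ref{exist}, $X^n$ decreases in $n$, and the right-continuous version $\bar X$ of its limit is admissible with values in the closure of $K$. Almost surely $X^*$ lies in $K$ at all dyadic times. Induction along the grid then gives $X^*\le X^n$, and so $X^*\le\bar X$.

Conversely, fix $t$. By nondegeneracy and Blumenthal's zero-one law, almost surely there are times $t_m\downarrow t$ with $L_i(t_m)<L_i(t)$ for all $i$. For large $m$, the state $\bar X(t_m)$ agrees with $\bar X(t)$ in the inactive coordinates and is strictly smaller in the active ones. We can therefore choose $k_m\in K$ so close to $\bar X(t_m)$ that $k_m\le\bar X(t)$ and $k_m\to\bar X(t)$. Then $\bar X(t)=\sup_mk_m\in K$. Hence $\bar X\in\mathcal A_K$ and $\bar X\le X^*$.
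\end{proof}

\begin{rem}\label{noclosure}
The process $X^*$ is generated by dividends alone. Let $y=\phi_{\theta_k}(X^*(T_k-))$, with $T_0=0$ and $y=x$ for $k=0$. Put $w_i=y_i\wedge0$ if $b_i=0$, and $w_i=y_i\wedge(-1)$ if $b_i>0$. Then $w\in K$, and replacing $X^*$ by $X^*\vee w$ on $[T_k,T_{k+1})$ gives an element of $\mathcal A_K$. So $X^*\ge w$ on this interval. Thus no subsidiary defaults voluntarily, and none with $b_i=0$ is closed voluntarily. For $b_i>0$, closure is the same as paying out the whole surplus, since ruin then follows at once.
\end{rem}

\begin{rem}\label{necessity}
Without submodularity, a default can raise the amount retained by a survivor. Take $N=2$, $\alpha_1=1$, $b_1>0$, no loss marks and $\lambda_2=0$. Let $m$ be the classical barrier of subsidiary $1$, at which its value is $a_1/r$ \cite{AT}, and set $\lambda_1(x)=\gamma\one_{\{x_2=-2,\;x_1<2m\}}$. If $x_2\ge0$, subsidiary $1$ retains at most $m$. If $x_2=-2$, the classical strategy shifted by $2m$ gives $U(3m,-2)\ge a_1/r-3m$. This is positive for small $r$, since $m=O(\log(1/r))$. On the other hand, \eqref{franchise} shows that $U(m,-2)\to0$ as $\gamma\to\infty$. For large $\gamma$, every optimal strategy from $(3m,-2)$ must therefore retain more than $m$ with positive probability.
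\end{rem}

\section{Analysis of Dividend Runs: Four Subsidiaries}\label{sec:four}

We now work in the setting of Theorem \ref{main2}, with
\[
\eps:=\exp(-0.011/r^2),\qquad u:=0.0002,\qquad\gamma\ge\gamma_0(r):=\eps^{-3},\qquad\bar\lambda=4\gamma .
\]
All asymptotics refer to $r\downarrow0$ and are uniform in $\gamma$. In this model
\[
g(x)=\tfrac12\#\{i:x_i\ge0\}-\sum_{i=1}^4\big(r+\lambda_i(x)\big)x_i^+ .
\]
For an admissible process, let $\tau:=\min_i\tau_i$ and $\bar\tau:=\max_i\tau_i$. Then $g(X)=2-r\ell(X)$ before $\tau$, $g(X)\le2$ at all times, and $g(X)=0$ from $\bar\tau$ on. A ruined subsidiary defaults at rate at least $\gamma$, and after a default so does each of the others. Hence, for every stopping time $\vartheta\ge\tau$,
\begin{equation}\label{collapse}
\E\big[(\bar\tau-\vartheta)^+\,\big|\,\cF_\vartheta\big]\le4/\gamma\quad\text{on }\{\vartheta<\infty\}.
\end{equation}
In particular, $U\le8/\gamma$ at every state with an inactive subsidiary.

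\subsection{\textit{Auxiliary Results for Four Subsidiaries}}

Let $q(v,t)$ be the probability that $v+L_1$ stays nonnegative on $[0,t]$, and let $S(v):=1-e^{-v}$. By the first passage law of Brownian motion with drift, for $v>0$,
\begin{equation}\label{density}
q(v,t)=1-\int_0^tp(v,s)\,ds=S(v)+\int_t^\infty p(v,s)\,ds,\qquad p(v,s):=\frac{v}{\sqrt{2\pi s^3}}\,e^{-\frac v2-\frac{v^2}{2s}-\frac s8}.
\end{equation}
Since $ve^{-v/2}\le S(v)\le v$, we obtain
\begin{equation}\label{qbound}
S(v)\le q(v,t)\le S(v)(1+t^{-1/2})\le v(1+t^{-1/2}).
\end{equation}
Formula \eqref{density} also gives $q(\eps,t)=\eps\sqrt{2/(\pi t)}+O(\eps+\eps^3t^{-3/2})$ for $\eps^2\le t\le1$. Therefore
\begin{equation}\label{Hasym}
H:=\int_0^1q(\eps,t)^2dt=\frac4\pi\eps^2\log\frac1\eps+O(\eps^2)=\frac{\beta\eps^2}{r^2}+O(\eps^2),\qquad\beta:=\frac{0.044}{\pi}.
\end{equation}

The next lemma displays the mechanism. When subsidiaries $3$ and $4$ are close to ruin, the benefit of capital in subsidiaries $1$ and $2$ is a product, whereas its cost is a sum.

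\begin{lem}\label{hold}
For fixed $y_1,y_2,y_3>0$,
\begin{gather}
-\beta(y_1+y_2)-o(1)\le\frac r{\eps^2}\big(U(y_1,y_2,\eps,\eps)-2H\big)-2S(y_1)S(y_2)\le o(1),\label{two}\\
\frac r\eps\,U(y_1,y_2,y_3,\eps)\longrightarrow2S(y_1)S(y_2)S(y_3).\label{onefast}
\end{gather}
\end{lem}

\begin{proof}
Let $x$ be either of the two initial states. For every strategy, $\Pp(\tau>t)\le\prod_iq(x_i,t)$. By \eqref{collapse} and \eqref{qbound},
\[
U(x)\le2\int_0^1\prod_iq(x_i,t)\,dt+\frac{2+o(1)}r\prod_iS(x_i)+\frac8\gamma .
\]
The integral is at most $H$ in the first case and $3\eps$ in the second. This proves both upper bounds.

For the lower bounds, pay nothing before time $1$, then use the barrier $m:=r^{-1/2}$ in every subsidiary, and close all subsidiaries at $\tau$. For a single subsidiary that pays nothing, $\E X_i^+(t)=x_i+\frac12\int_0^tq(x_i,s)\,ds$. This is at most $x_i+t/2$, and it is at most $3\eps$ if $x_i=\eps$ and $t\le1$. Also $1-e^{-rt}q(y_1,t)q(y_2,t)=O(t)$. For $x=(y_1,y_2,\eps,\eps)$, the contribution of $[0,1]$ to $I_0$ is therefore at least
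\[
\int_0^1\Big(\big(2-O(t)-r(y_1+y_2+t)\big)q(\eps,t)^2-6r\eps\,q(\eps,t)\Big)dt=2H-r(y_1+y_2)H-O(\eps^2).
\]
For $x=(y_1,y_2,y_3,\eps)$ it is at least $-O(r\eps)$.

After time $1$ and before $\tau$ we have $g(X)\ge2-4\sqrt r$. Let $\tau^m$ be the ruin time of a single subsidiary started and reflected at $m$. Left to itself, subsidiary $i$ reaches $[m,\infty)$ at some time $t\ge1$ before its ruin with probability at least $S(x_i)$. Hence
\[
\Pp(\tau>t)\ge\big(1-4\Pp(\tau^m\le t)\big)\prod_iS(x_i).
\]
The function $\varphi(v):=e^{-v}+e^{-m}(v+1/r)$ satisfies $\frac12\varphi''+\frac12\varphi'\le r\varphi$, $\varphi'(m)=0$ and $\varphi(0)\ge1$. By It\^o's formula, $\E e^{-r\tau^m}\le\varphi(m)\to0$. So the contribution of $[1,\infty)$ is at least $(2-o(1))r^{-1}\prod_iS(x_i)$. Together with \eqref{Hasym}, this proves the lower bounds.
\end{proof}

An asymptotic estimate cannot show that a payment must be made immediately. That is the purpose of the next lemma.

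\begin{lem}\label{liquidate}
Let $r$ be sufficiently small, and let $x\in Q:=[0,1]^2\times[0,2\eps]^2$ satisfy
\begin{equation}\label{hyperbola}
x_1x_2\le0.005\,(x_1+x_2).
\end{equation}
Then every optimal process $X$ from $(0,x)$ has $X_1(0)\le u$ and $X_2(0)\le u$ almost surely.
\end{lem}

\begin{proof}
\emph{Step 1: a competing strategy.} For $i=1,2$, let $Y_i:=u+L_i$, let $\rho_i$ be the first zero of $Y_i$, and put
\[
d_i:=(X_i-Y_i)^+\one_{\{X_i\ge0\}},\qquad d:=d_1+d_2 .
\]
By (F1) and (F2), $d_i$ is nonincreasing and right-continuous, and $d_i\le x_i$. We must show that $d(0)=0$.

Let $\rho$ be the first event time $t$ whose mark is $(i,v)$ with $i\in\{1,2\}$, $t>\rho_i$ and $X_i(t-)\ge0$. Before $\rho$, let $X'$ agree with $X$ except for the following change: for $i=1,2$, while $X_i\ge0$, we set $X_i'=X_i\wedge Y_i$ before $\rho_i$ and $X_i'=-1$ from $\rho_i$ on. From $\rho$ on, let all coordinates of $X'$ equal $-2$. Before $\rho$, the two processes have the same defaulted subsidiaries, and at each event the subsidiary concerned has the same intensity in both. Hence $X'$ is admissible from $(0,x)$. Before $\rho$ we also have
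\begin{equation}\label{gdiff}
g(X)-g(X')\le\tfrac12\#\{i:X_i'<0\le X_i\}-r\big(\ell(X)-\ell(X')\big).
\end{equation}

Write $\xi:=(X_3^+,X_4^+)$ and let $\|\cdot\|$ be the Euclidean norm. Define
\[
\sigma:=\inf\{t\ge0:\|L(t)\|\ge u/2\text{ or }\|\xi(t)\|\ge r^3\}.
\]
Then $0<\sigma<\rho_1\wedge\rho_2$ and $\E\sigma<\infty$. Let $\rho_i':=\inf\{t\ge\rho_i:Y_i(t)<-d_i(\sigma)\}$. After $\sigma$ we have $X_i\le Y_i+d_i(\sigma)$ while subsidiary $i$ is active, so $\tau_i\le\rho_i'$. By optimality and \eqref{gdiff},
\begin{equation}\label{compare}
0\le I_0(X)-I_0(X')\le-r\,\E\int_0^\sigma e^{-rt}d(t)\,dt+2\,\E\big[e^{-r\sigma}(\Gamma_1+\Gamma_2)\big].
\end{equation}
Here
\[
\Gamma_1:=\int_0^\infty e^{-rt}\one_{\{\rho_1\wedge\rho_2\le\sigma+t<\tau\}}\,dt,
\]
and $\Gamma_2$ is the Lebesgue measure of $[\tau,\bar\tau)\cap\big([\rho_1,\rho_1')\cup[\rho_2,\rho_2')\cup[\rho,\infty)\big)$. The times $\tau$ and $\bar\tau$ refer to $X$.

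\emph{Step 2: the gain is linear in $d(\sigma)$.} We claim that, with $M:=0.0107/r$,
\begin{equation}\label{gain}
2\,\E[\Gamma_1+\Gamma_2\,|\,\cF_\sigma]\le\big(M\xi_1(\sigma)\xi_2(\sigma)+r^8/4\big)\,d(\sigma).
\end{equation}
In this step $Y_i$, $d_i$, $d$ and $\xi$ are evaluated at $\sigma$, and $C$ denotes absolute constants. The conditional probability of the event in $\Gamma_1$ is at most $q(\xi_1,t)q(\xi_2,t)B(t)$, where
\[
B(t):=q(Y_1+d_1,t)q(Y_2+d_2,t)-q(Y_1,t)q(Y_2,t).
\]
For $v\in[u/2,2]$ we have $p(v,s)+|\partial_vp(v,s)|\le C\min\{1,s^{-3/2}\}$. By \eqref{density}, it follows that $B(t)\le Ctd$ for $t\le1$ and $B(t)\le B(\infty)+Ct^{-1/2}d$ for $t\ge1$. Condition \eqref{hyperbola} passes from $(x_1,x_2)$ to the smaller pair $(d_1,d_2)$. Since $S(Y_i+d_i)\le S(Y_i)+d_i$ and $S(Y_i)\le3u/2$,
\[
B(\infty)\le d_1d_2+\tfrac32ud\le0.0053\,d .
\]
With \eqref{qbound} we conclude that $\E[\Gamma_1|\cF_\sigma]\le(0.0053+o(1))r^{-1}\xi_1\xi_2d$, uniformly in $x$.

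For $\Gamma_2$, put $n_i:=\int_0^{1/\gamma}q(d_i,t)\,dt\le3\gamma^{-1/2}d_i$. Given $\cF_{\rho_i}$, on $\{\rho_i<\infty\}$, the length $\rho_i'-\rho_i$ has tail $q(d_i,\cdot)$. The part of $[\rho_i,\rho_i')$ before $\rho_i+1/\gamma$ thus has conditional mean length at most $n_i$. By \eqref{collapse}, the remaining part meets $[\tau,\bar\tau)$ in conditional mean length at most $(4/\gamma)q(d_i,1/\gamma)\le4n_i$. The marks of subsidiary $i$ arrive at rate $4\gamma$, independently of $L$, so $\Pp(\rho<\infty|\cF_\sigma)\le4\gamma(n_1+n_2)$. By \eqref{collapse} again, $[\rho,\infty)$ contributes at most $16(n_1+n_2)$. Altogether $\E[\Gamma_2|\cF_\sigma]\le63\gamma^{-1/2}d$, and \eqref{gain} follows for small $r$.

\emph{Step 3: the cost exceeds the gain.} Choose a smooth function $\psi$ that vanishes on $(-\infty,\log3\eps]$ and satisfies
\[
0\le\psi'\le0.99\,r,\qquad|\psi''|\le2r^2,\qquad\psi'=0.99\,r\ \text{ on }[\log3\eps+1/r,\infty).
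\]
Then $\psi(\log r^3)=(0.01089+o(1))/r>M$. Consider the nonnegative process
\[
\Phi:=\xi_1\xi_2\Big(\psi(\log\|\xi\|)+4Mu^{-2}\|L\|^2\Big)+r^2\|L\|^2 .
\]
We have $\Phi(0)=0$. If $\|\xi(\sigma)\|\ge r^3$, then $\|L(\sigma)\|\ge r^3-3\eps\ge r^3/2$. Whichever condition defines $\sigma$, we therefore have
\begin{equation}\label{terminal}
\Phi(\sigma)\ge M\xi_1(\sigma)\xi_2(\sigma)+r^8/4 .
\end{equation}

We apply It\^o's formula on $[0,\sigma]$, using \eqref{surplus}. The function defining $\Phi$ is smooth and nondecreasing in $\xi\ge0$, so dividends and defaults can only decrease $\Phi$. While subsidiaries $3$ and $4$ are active, the drift of $\xi_1\xi_2\psi(\log\|\xi\|)$ is
\[
\frac{\xi_1\xi_2}{\|\xi\|^2}\Big(2\psi'+\frac12\psi''\Big)+O\big(\|\xi\|/r\big)\le0.99\,r+O(r^2),
\]
and the drift of $4Mu^{-2}\xi_1\xi_2\|L\|^2$ is $O(\|\xi\|/r)=O(r^2)$. Both terms vanish once one of these two subsidiaries is inactive. The drift of $r^2\|L\|^2$ is $O(r^2)$. For small $r$, the total drift of $\Phi$ is thus at most $0.995\,r$, and its Brownian integrand is bounded.

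The process $e^{-rt}d(t)$ is bounded and nonincreasing, and $\Phi\ge0$. Integration by parts gives
\[
\E\big[e^{-r\sigma}d(\sigma)\Phi(\sigma)\big]\le\E\int_{(0,\sigma]}e^{-rt}d(t-)\,d\Phi(t)\le0.995\,r\,\E\int_0^\sigma e^{-rt}d(t)\,dt .
\]
Combining this with \eqref{compare}, \eqref{gain} and \eqref{terminal}, we find $\E\int_0^\sigma e^{-rt}d(t)\,dt=0$. By right-continuity, $d(0)=0$ almost surely.
\end{proof}

\subsection{\textit{Main Results for Four Subsidiaries}}

\begin{proof}[Proof of Theorem \ref{main2}]
We have $2S(0.2)S(0.01)>0.0036$, $0.21\beta<0.003$ and $2S(0.01)^2<0.0002$. For small $r$, Lemma \ref{hold} therefore gives
\begin{equation}\label{strict}
U(0.2,0.01,\eps,\eps)>U(0.01,0.01,\eps,\eps),\qquad U(0.01,0.01,2,\eps)>U(0.01,0.01,1,\eps).
\end{equation}

(i) Let $x:=(0.01,0.01,\eps,\eps)$. This state satisfies \eqref{hyperbola}, so by Lemma \ref{liquidate} every optimal strategy has $D_1(0)>0$ and $D_2(0)>0$. By \eqref{strict} and symmetry, for each $i$ there is $v_i>x_i$ with $U(v_i,x_{-i})>U(x)$. Let $p_i$ be the smallest $v$ with $U(v,x_{-i})=U(v_i,x_{-i})$. It exists by continuity, and $p_i>x_i$. If $X$ is optimal from $(p_i,x_{-i})$, then \eqref{dp1} gives $U(p_i,x_{-i})\le\E\,U(X(0))$. This forces $X_i(0)=p_i$, that is, $D_i(0)=0$.

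A barrier rule that is optimal from all initial states would thus have $m_i(x_{-i})\ge p_i>x_i$ for every $i$. It would then make no immediate payment at $x$, a contradiction.

(ii) Call a state $y$ \emph{low} if $y_1,y_2\le u$, and \emph{high} if $y_1,y_2\ge0.005$. Every $y\in K\cap Q$ is low or high. Indeed, if $y$ violates \eqref{hyperbola}, then it is high. If it satisfies \eqref{hyperbola}, then it is low by Lemma \ref{liquidate}, because the optimal process $X^*$ from $y$ makes no initial payment.

For $0\le v\le0.01$, let $k(v):=\Pi(0.2,v,\eps,\eps)\in K\cap Q$. Since $U\circ\Pi=U$, the state $k(0.01)$ is high by \eqref{strict}. Let $v_0\ge0.005$ be the infimum of those $v$ for which $k(v)$ is high. Choose a nonincreasing sequence $v_n\to v_0$ such that each $k^n:=k(v_n)$ is high. Then $k^n$ decreases to some $k\le(0.2,v_0,\eps,\eps)$. By continuity, \eqref{two} and \eqref{Hasym},
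\[
U(k^n)\ge U(k)\ge U(0.2,0.005,\eps,\eps)\ge H>8/\gamma .
\]

From now on $r$ and $\gamma$ are fixed. Let $X^*$ start from $k^n$, and let $t>0$. By optimality and \eqref{dp1}, $U(k)\le2t+\E\,U(X^*(t))$. We bound $U(X^*(t))$ by $8/\gamma$ on $\{\tau\le t\}$, and by $U(\Psi_{0,t}(k^n))$ elsewhere. This yields
\[
\big(U(k)-8/\gamma\big)\Pp(\tau\le t)\le2t+\E\big(U(\Psi_{0,t}(k^n))-U(k)\big)^+ .
\]
As $U$ is bounded, nondecreasing and continuous, the right-hand side tends to zero when $n\to\infty$ and $t\downarrow0$. Let $\Omega_0$ be the event that all $|L_j|$ stay below $\eps$ on $[0,t]$ and that $k_j^n+L_j(t)<k_j$ for all $j$. Its probability tends to $1/16$ when first $n\to\infty$ and then $t\downarrow0$. We can thus fix $t$ and $n$ so that $\Omega_0\cap\{\tau>t\}$ has positive probability.

On this event, $X^*$ stays in $Q$ during $[0,t]$. Almost surely it lies in $K$ at $t$ and at all rational times. By right-continuity it is low or high at every time in $[0,t]$. It is high at time $0$. At time $t$ it lies in $K$ and below $(0.2,v,\eps,\eps)$ for some $v\in[0,v_0)$, so $X^*(t)\le k(v)$ is low. Let $T\in(0,t]$ be the first time at which $X^*$ is low. Then
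\[
X_i^*(T-)\ge0.005,\qquad 0\le X_i^*(T)\le0.0002,\qquad i=1,2.
\]
All four subsidiaries are active at $T$ and there are no loss marks, so both jumps are dividends. Each is at least $96\%$ of the surplus held just before $T$.
\end{proof}

\section{Conclusions}\label{sec:concl}

When the capital of a subsidiary affects its default risk and defaults are contagious, the dividend decisions within a group are coupled. Under Assumption \ref{ass} they are complementary, and the minimal reflection in the retention set is optimal for any number of subsidiaries and any strength of contagion. The value function that defines this set is approximated by the periodic problem \eqref{bellman} with relative error at most $e^{(r+\Lambda)h}-1$. The reflection need not be a barrier rule. It may require several subsidiaries to give up their capital together, although each of them would keep more if it had more.

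Some questions are not settled here. The example uses a small discount rate, very strong contagion and two subsidiaries extremely close to ruin, and we have not determined the range of parameters in which runs occur. Assumption \ref{ass} excludes models in which a default makes the intensity of a survivor more sensitive to its own surplus, and Remark \ref{necessity} shows that the monotonicity can then be reversed. Partial losses are covered as loss marks, but not when their arrival rate is itself contagious. Finally, it would be interesting to know whether capital transfers within the group, as in \cite{AAM}, prevent dividend runs.

\appendix
\section{Derivation of \eqref{franchise} and Properties of Feasible Paths}\label{appx}

By \eqref{surplus}, $X_i^+(t)+D_i(t)\le\zeta_i^++\sup_{s\le v\le t}(L_i(v)-L_i(s))$, which provides all the integrability used in the paper. We take expectations in \eqref{surplus}, using optional stopping for $W_i$ and the compensation formula for the events. This gives
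\begin{equation}\label{balance}
\E\ell(X(t))+\E[\alpha\cdot D(t)]=\E\ell(\zeta)+\E\int_s^t(g+r\ell)(X(v))\,dv .
\end{equation}
Multiplying by $re^{-r(t-s)}$ and integrating over $t\ge s$, we obtain \eqref{franchise} by Fubini's theorem.

\begin{lem}\label{paths}
Consider paths that are feasible from a given $(s,x)$.
\begin{itemize}
\item[(a)] The right-continuous version of a feasible path is feasible, and differs from it at only countably many times.
\item[(b)] The limit of a decreasing sequence of feasible paths is feasible.
\item[(c)] The supremum of a sequence of right-continuous feasible paths is feasible and right-continuous.
\end{itemize}
Each of these operations preserves adaptedness.
\end{lem}

\begin{proof}
Condition (F1) says that on each interval $[T_k,T_{k+1})$ the integer-valued function $X_i\wedge0$ is nonincreasing, and $X_i-L_i$ is nonincreasing on $\{X_i\ge0\}$. All three operations preserve this property and the initial condition. The property also implies that there are only countably many discontinuities. It remains to check (F2) at an event $(T,\theta)$.

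In (a), the left limits are unchanged and $X(T+)\le X(T)$.

In (b), let $X^n\downarrow X$. For $t<T$ close to $T$, (F1) gives $X_i^n(T-)\le X_i^n(t)+|L_i(T)-L_i(t)|$. Letting $n\to\infty$ and then $t\uparrow T$, we get $\lim_nX^n(T-)\le X(T-)$. As $\phi_\theta$ is nondecreasing and usc, $X(T)\le\lim_n\phi_\theta(X^n(T-))\le\phi_\theta(X(T-))$.

In (c), the supremum $X$ is bounded by the dividend-free flow, and $X^n(T)\le\phi_\theta(X^n(T-))\le\phi_\theta(X(T-))$ for all $n$. So $X$ is feasible, and in particular $X(t+)\le X(t)$. Conversely, $X(t+)\ge X^n(t+)=X^n(t)$ for all $n$.

Adaptedness is clear in (b) and (c), and in (a) it follows from the right-continuity of $\mathbb F$.
\end{proof}

\end{document}
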